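\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{Wirtinger gradient descent for Poisson phase retrieval\\ with step sizes independent of the regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In low-dose phase retrieval, the logarithm in the Poisson log-likelihood is usually shifted by a parameter $\varepsilon>0$. Diederichs, Filbir and R\"omer showed that Wirtinger gradient descent then converges for every measurement matrix $A$, provided the step size is of order $\varepsilon$. We remove this restriction. Whenever a gradient step does not reduce the loss enough, we replace it by one of four complex multiples of the same gradient. The resulting method converges almost surely to a stationary point for every constant step size below $\|A\|^{-2}$ and every $\varepsilon\ge0$. If $\Delta$ is the initial loss gap, it makes $O(\Delta)$ replacements in expectation and reaches gradient norm $\delta\|A\|$ in $O(\Delta\delta^{-2})$ expected iterations. A variant with momentum needs $O((1+\Delta)\delta^{-5/3}\log(2/\delta))$ evaluations. These bounds do not otherwise depend on $\varepsilon$, the counts, the measurements or the dimension. We also show that the threshold $\|A\|^{-2}$ is sharp, and that without replacements a step size of order $\varepsilon$ is necessary even for generic initial points.
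\end{abstract}

\section{Introduction}

Detectors in diffraction imaging record intensities but no phases. After discretization, an object $x\in\C^n$ is therefore seen only through the numbers $|a_i^*x|^2$, where $a_1^*,\dots,a_m^*$ are the rows of a known matrix $A\ne0$. Specimens that are sensitive to radiation must be imaged at a low dose, and the data are then small particle counts
\[
y_i\sim\operatorname{Poisson}(|a_i^*x|^2),\qquad i=1,\dots,m.
\]
Maximum likelihood estimation leads to the loss
\begin{equation}\label{eq:loss}
\cL(z)=\|Az\|^2-\sum_{i:\,y_i>0}y_i\log\bigl(|a_i^*z|^2+\varepsilon\bigr)
\end{equation}
with $\varepsilon=0$. A shift $\varepsilon>0$ is commonly added to remove the singularities. The simplest way to minimize \eqref{eq:loss} is the Wirtinger gradient iteration
\begin{equation}\label{eq:plain}
z_{k+1}=z_k-\mu g(z_k),\qquad
g(z)=A^*Az-\sum_{i:\,y_i>0}\frac{y_i\,a_i^*z}{|a_i^*z|^2+\varepsilon}\,a_i .
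\end{equation}

The analysis of such iterations in phase retrieval began with Cand\`es, Li and Soltanolkotabi \cite{CLS}. For random measurement vectors, recovery guarantees under the Poisson model are given in \cite{CC,GGM,DKRS,HLN}. For arbitrary measurements and initial points, one asks for convergence to a stationary point. Xu et al.\ \cite{Xu} treated the amplitude loss in this setting. The corresponding result for \eqref{eq:loss} is due to Diederichs, Filbir and R\"omer \cite[Theorem~5]{DFR}: if $\varepsilon>0$ and
\begin{equation}\label{eq:old}
\mu\le\|M\|^{-2},\qquad M=\operatorname{diag}\Bigl(\sqrt{1+y_i/(8\varepsilon)}\Bigr)A,
\end{equation}
then \eqref{eq:plain} converges to a stationary point. Write $\Delta=\cL(z_0)-\inf\cL$. Their descent estimate bounds the number of iterates with $\|g(z_k)\|>\delta\|A\|$ by $\|M\|^2\|A\|^{-2}\Delta\delta^{-2}$. Since $\|M\|^2$ grows like $1/\varepsilon$, staying close to the true likelihood forces a small step, and they propose variance-stabilized losses as a substitute.

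Several other methods address the Poisson loss. Li, Lange and Fessler \cite{LLF} use a step size based on Fisher information, and also quadratic majorizers. The curvature of these majorizers can be of order $y_i/\varepsilon$, and they note that none exists for $\varepsilon=0$. Splitting and primal-dual methods appear in \cite{Chang,Fatima}. The lifted convex problem is treated in \cite{Odor} and an overparametrized one in \cite{McRae}. Among general first-order methods, that of Carmon, Duchi, Hinder and Sidford \cite{CDHS} improves $\delta^{-2}$ to $\delta^{-5/3}\log(1/\delta)$. It requires global Lipschitz constants for the first and third derivatives, which for \eqref{eq:loss} diverge as $\varepsilon\to0$. We know of no earlier first-order complexity bound for \eqref{eq:loss} that is uniform in $\varepsilon$, $y$ and $A$.

This paper proves such bounds. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by $\mu<\|A\|^{-2}$, removes the factor $\|M\|^2\|A\|^{-2}$ from the iteration count, and includes $\varepsilon=0$. It requires correcting finitely many steps of \eqref{eq:plain}, at no extra cost in matrix-vector products. Some change to \eqref{eq:plain} is unavoidable, as Theorem~\ref{thm:cycle} shows. Theorem~\ref{thm:acc} attains the exponent $5/3$ with the same uniformity. The proofs use that $z$ is complex and that nonzero counts are at least one. Together, these facts imply that large derivatives along a complex line can occur only where a step with random phase reduces the loss by a fixed amount on average.

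Section~\ref{sec:gd} collects two general facts on gradient descent. Section~\ref{sec:loss} studies the Poisson loss on complex lines. Section~\ref{sec:conv} contains the algorithms and their convergence analysis, and Section~\ref{sec:step} shows that the step size conditions are sharp. Section~\ref{sec:concl} concludes.

\section{Wirtinger gradient descent for analytic functions}\label{sec:gd}

We identify $\C^n$ with $\R^{2n}$, with inner product $\langle u,v\rangle=\re(u^*v)$. Norms are Euclidean or spectral. For a smooth real-valued function $f$, the Wirtinger gradient $\nabla_zf=(\partial_zf)^*$ satisfies
\[
f(z+v)=f(z)+2\langle\nabla_zf(z),v\rangle+O(\|v\|^2).
\]
Thus the Euclidean gradient is $\nabla f=2\nabla_zf$. The real derivative of a map $T$ is denoted by $DT$.

The next two results are standard. We include short proofs because our loss need not be finite everywhere and our iteration need not be invertible. The first follows Absil, Mahony and Andrews \cite{AMA}.

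\begin{proposition}\label{prop:loj}
Let $f$ be real-analytic on an open set $\Omega\subset\C^n$ and let $\mu,\eta>0$. Suppose that the iterates $z_{k+1}=z_k-\mu\nabla_zf(z_k)$ stay in a compact subset of $\Omega$ and satisfy
$f(z_{k+1})\le f(z_k)-\eta\mu\|\nabla_zf(z_k)\|^2$.
Then they converge to a stationary point of $f$.
\end{proposition}

\begin{proof}
Summation gives $\nabla_zf(z_k)\to0$. Let $z_*$ be a cluster point. It is stationary, and $e_k=f(z_k)-f(z_*)$ decreases to zero. If some $e_k$ vanishes, the sequence is eventually constant, so assume $e_k>0$ for all $k$.

By the \L ojasiewicz inequality (see \cite{AMA}), there are $C>0$, $\vartheta\in(0,1)$ and a ball $B$ around $z_*$ on which $|f-f(z_*)|^\vartheta\le C\|\nabla_zf\|$. For $z_k\in B$, concavity gives
\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}
\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})
\ge\frac{(1-\vartheta)\eta}{C}\|z_{k+1}-z_k\|.
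\]
Sum this from an index at which both $\|z_k-z_*\|$ and $e_k$ are sufficiently small. The remaining iterates then stay in $B$ and form a path of finite length.
\end{proof}

The second result is the local step in the saddle avoidance argument of Lee et al.\ \cite{Lee}. We call a fixed point of $T$ \emph{unstable} if $DT$ has an eigenvalue of modulus greater than one there.

\begin{lemma}\label{lem:unstable}
Let $T$ be a $C^1$ map from an open subset of $\R^d$ to $\R^d$ with symmetric derivative. There is a null set $W$ such that every orbit of $T$ converging to an unstable fixed point enters $W$.
\end{lemma}

\begin{proof}
At an unstable fixed point $z_*$, split $\R^d=E_u\oplus E_s$ according to whether the eigenvalues of $DT(z_*)$ have modulus greater than one or not. Let $1+3\gamma>1$ be the least modulus on $E_u$. Choose an open ball $B$ around $z_*$ on which $\|DT-DT(z_*)\|\le\gamma/2$.

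If the difference $v$ of two points of $B$ satisfies $\|v_u\|>\|v_s\|$, then the difference $v'$ of their images satisfies
\[
\|v'_u\|\ge(1+2\gamma)\|v_u\|,\qquad \|v'_s\|\le(1+\gamma)\|v_u\|.
\]
By iteration, the two orbits cannot both stay in $B$. Hence the points whose orbits stay in $B$ form a Lipschitz graph over a subset of $E_s$, which is a null set. Countably many such balls cover the unstable fixed points. Let $W$ be the union of the corresponding graphs.
\end{proof}

\section{The Poisson log-likelihood on complex lines}\label{sec:loss}

\subsection{Basic properties of the loss}

Throughout, $\varepsilon\ge0$ and $y_i\in\{0\}\cup[1,\infty)$. No distributional assumption is made on $y$ or $A$. We assume that the open set $\Omega=\{\cL<\infty\}$ is nonempty. On $\Omega$ the loss is real-analytic and $\nabla_z\cL=g$.

Each function $t\mapsto t-y_i\log(t+\varepsilon)$ is bounded below and tends to infinity with $t$. Hence $\cL$ attains its minimum, and each sublevel set meets $z_0+\operatorname{range}(A^*)$ in a compact subset of $\Omega$; compare \cite[Lemma~3]{DFR}. Replacing $(A,z,\mu)$ by $(A/\|A\|,\|A\|z,\mu\|A\|^2)$ preserves the loss and the iteration and divides $g$ by $\|A\|$. In proofs we may therefore assume $\|A\|=1$.

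For $u,b\in\C$, the Laplacian of $\zeta\mapsto\log(|u+\zeta b|^2+\varepsilon)$ is $4\varepsilon|b|^2(|u+\zeta b|^2+\varepsilon)^{-2}\ge0$ wherever the function is finite. Consequently, for $z\in\Omega$ and $v\in\C^n$,
\begin{equation}\label{eq:trace}
\frac12\frac{d^2}{dt^2}\Big|_{t=0}\bigl(\cL(z+tv)+\cL(z+\ii tv)\bigr)\le2\|Av\|^2 .
\end{equation}
Large positive curvature in direction $v$ thus forces large negative curvature in direction $\ii v$.

Our algorithm is built from the maps
\[
T(z)=z-\mu g(z),\qquad S_\zeta(z)=z-\zeta\,\frac{g(z)}{\|A\|\,\|g(z)\|},\quad\zeta\in\C,
\]
defined on $\Omega$ and on $\Omega\cap\{g\ne0\}$, respectively.

\begin{lemma}\label{lem:null}
If $I-\mu A^*A$ is invertible, then preimages of null sets under $T$ and under every $S_\zeta$ are null sets.
\end{lemma}

\begin{proof}
By the inverse function theorem, it suffices to show that the Jacobian determinants are nonzero almost everywhere. Along a generic ray to infinity, $Dg\to A^*A$ and $\|g\|\to\infty$. Hence $\det DT$ is a nonzero rational function on $\R^{2n}$.

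Next, $DS_{\pm\zeta}=I\mp R/\|g\|$, where the real matrix $R(z)$ has rational entries and is bounded along the ray. So $\det DS_\zeta\cdot\det DS_{-\zeta}=\det(I-R^2/\|g\|^2)$ is rational and tends to one along the ray. A nonzero rational function vanishes only on a null set.
\end{proof}

\subsection{Derivative bounds from the descent on a circle}

Inequality \eqref{eq:trace} concerns a single point, whereas we need control at a fixed distance. For $z\in\Omega$ and $v\in\C^n$, define
\[
G(z,v)=\frac1{2\pi}\int_0^{2\pi}\bigl(\cL(z)-\cL(z+e^{\ii\theta}v)\bigr)_+\,d\theta .
\]
This is the expected decrease when we propose the step $v$ with a random phase and accept it only if it lowers the loss. The following lemma bounds all derivatives in direction $v$ in terms of $G(z,v)$. It is modelled on the classical Borel--Carath\'eodory inequality, and its first step is the Fej\'er--Riesz factorization in degree one.

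\begin{lemma}\label{lem:circle}
Let $z\in\Omega$ and $v\in\C^n$. Put $a=\|Av\|^2$, $G=G(z,v)$ and $X=e^{2(a+G)}$. For real $t$ with $|t|<1/X$, we have $z+tv\in\Omega$ and
\[
\cL(z+tv)-\cL(z)=at^2+\sum_{j\ge1}d_jt^j,\qquad |d_j|\le2G+\frac{X^j-1}{j}.
\]
\end{lemma}

\begin{proof}
Fix $i$ with $y_i>0$ and write $u=a_i^*z$, $b=a_i^*v$. The polynomial
\[
\lambda^2-(|u|^2+|b|^2+\varepsilon)\lambda+|u|^2|b|^2
\]
is nonpositive at $\lambda=|b|^2$. Its roots therefore satisfy $0\le\lambda_-\le|b|^2\le\lambda_+$, and $\lambda_+>0$ because $|u|^2+\varepsilon>0$. Set
\[
q_i=\bar ub/\lambda_+,\qquad \tau_i=(|b|^2-\lambda_-)/\lambda_+ .
\]
Then $|q_i|^2=\lambda_-/\lambda_+\le1$, $\tau_i\ge0$ and $1-\tau_i=(|u|^2+\varepsilon)/\lambda_+>0$. Comparing coefficients shows that
\[
|u+\zeta b|^2+\varepsilon=\lambda_+\bigl(|1+q_i\zeta|^2-\tau_i(1-|\zeta|^2)\bigr),\qquad\zeta\in\C.
\]
Let $\varphi(\zeta)=\cL(z+\zeta v)-\cL(z)$. On the closed unit disc, apart from finitely many singular points, we obtain
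\begin{equation}\label{eq:decomp}
\varphi(\zeta)=a|\zeta|^2+2\re\Phi(\zeta)-\sum_iy_i\log\frac{1-\tau_ik_i(\zeta)}{1-\tau_i},
\end{equation}
where sums over $i$ run over the nonzero counts and
\[
k_i(\zeta)=\frac{1-|\zeta|^2}{|1+q_i\zeta|^2},\qquad
\Phi(\zeta)=(Az)^*(Av)\,\zeta-\sum_iy_i\log(1+q_i\zeta)=\sum_{j\ge1}\Phi_j\zeta^j .
\]

We first bound the coefficients $\Phi_j$. Put $D_i=-\log(1-\tau_i)\ge0$ and $D=\sum_iy_iD_i$. Almost everywhere on the unit circle, $\varphi=a-D+2\re\Phi$. The series for $\Phi$ converges there in $L^2$, even if some $|q_i|=1$. Thus $\varphi$ has mean $a-D$ and $j$-th Fourier coefficient $\Phi_j$ for $j\ge1$. Its negative part has mean $G$, so $|\varphi|$ has mean $a-D+2G$. It follows that
\begin{equation}\label{eq:fourier}
D\le a+G,\qquad|\Phi_j|\le a-D+2G .
\end{equation}

We turn to the last sum in \eqref{eq:decomp}. For real $t\in(-1,1)$,
\[
\frac1{k_i(t)}=\frac{|1+q_i|^2}{4}\,\frac{1+t}{1-t}+\frac{|1-q_i|^2}{4}\,\frac{1-t}{1+t}+\frac{1-|q_i|^2}{2}.
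\]
The three weights are nonnegative and sum to one. Hence $k_i$ extends from $(-1,1)$ to a holomorphic function on the unit disc with positive real part and value one at zero. By Carath\'eodory's lemma \cite[Chapter~2]{Duren}, the Taylor coefficients of any such function have modulus at most two.

Let $s_i=e^{D_i}-1$. The Taylor series of
\[
-\log\frac{1-\tau_ik_i(t)}{1-\tau_i}=-\log\bigl(1-s_i(k_i(t)-1)\bigr)
\]
is therefore dominated, coefficient by coefficient, by
\[
-\log\Bigl(1-\frac{2s_it}{1-t}\Bigr)=\sum_{j\ge1}\frac{(1+2s_i)^j-1}{j}\,t^j .
\]
Because $y_i\ge1$, we have $D_i\le D$ and so $1+2s_i\le e^{2D_i}\le X$. For $|t|<1/X$ this gives $|s_i(k_i(t)-1)|<1$. In this range $z+tv\in\Omega$, and all the expansions are valid.

Convexity and $D_i\le D$ also give $\sum_iy_i(e^{2jD_i}-1)\le e^{2jD}-1$. Together with \eqref{eq:fourier}, we find
\[
|d_j|\le2(a-D+2G)+\frac{e^{2jD}-1}{j}.
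\]
The right-hand side is nondecreasing in $D\ge0$. Inserting $D=a+G$ proves the claim.
\end{proof}

Suppose $\|A\|=1$. We call $(z,v)$ \emph{tame} if $z\in\Omega$, $\|v\|=1$ and $G(z,v/2)\le10^{-3}$. This property does not depend on the phase of $v$.

\begin{corollary}\label{cor:tame}
Let $\|A\|=1$ and let $(z,v)$ be tame. Then $h(t)=\cL(z+tv)-\cL(z)=\sum_{j\ge1}h_jt^j$ satisfies $|h_1|\le3/2$ and, for $|t|\le1/20$,
\[
|h(t)-h_1t|\le6t^2,\qquad|h(t)-h_1t-h_2t^2|\le12|t|^3,\qquad|h^{(4)}(t)|\le2000 .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:circle} to $v/2$. Since $X\le e^{0.502}<5/3$, we get
$|d_j|\le0.002+\int_1^{5/3}s^{j-1}\,ds$.
This bound grows by a factor of at most $5/3$ from $j$ to $j+1$. We have $h_j=2^jd_j$ for $j\ne2$ and $h_2=4d_2+\|Av\|^2$. Hence
\[
|h_1|\le3/2,\qquad|h_2|\le5,\qquad|h_j|\le10\,(10/3)^{j-3}\quad(j\ge3).
\]
The terms of order at least three are thus dominated by $10t^3/(1-10t/3)$. On $[0,1/20]$ this function is at most $12t^3$, and its fourth derivative $800(1-10t/3)^{-5}$ is less than $2000$.
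\end{proof}

\section{Convergence analysis for arbitrary measurements}\label{sec:conv}

\subsection{Poisson flow with complex corrections}

Fix $0<\mu<\|A\|^{-2}$ and set
\[
\eta=1-\mu\|A\|^2,\qquad r=\eta/50 .
\]
Let $\theta_0,\theta_1,\dots$ be independent and uniform on $[0,2\pi)$. Starting from $z_0\in\Omega$, we take the usual step $z_{k+1}=z_k-\mu g(z_k)$ if
\begin{equation}\label{eq:test}
\cL\bigl(z_k-\mu g(z_k)\bigr)\le\cL(z_k)-\eta\mu\|g(z_k)\|^2 .
\end{equation}
Otherwise $g(z_k)\ne0$, and we make a \emph{correction}: $z_{k+1}$ is the point of least loss among
\begin{equation}\label{eq:corr}
z_k-\zeta\,\frac{g(z_k)}{\|A\|\,\|g(z_k)\|},\qquad\zeta\in\bigl\{0,\ r,\ \ii r,\ \tfrac12e^{\ii\theta_k}\bigr\},
\end{equation}
with ties broken in the listed order. Once $Az_k$ and $Ag(z_k)$ are known, each loss value costs $O(m)$ operations. An iteration therefore needs one product with $A$ and one with $A^*$, just as \eqref{eq:plain} does.

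\begin{theorem}\label{thm:main}
Let $\varepsilon\ge0$, $0<\mu<\|A\|^{-2}$, $z_0\in\Omega$ and $\Delta=\cL(z_0)-\inf\cL$. The iteration \eqref{eq:test}--\eqref{eq:corr} never increases the loss and has the following properties.
\begin{enumerate}
\item[(i)] The number $N$ of corrections in the entire run satisfies $\E N\le10^4\eta^{-3}\Delta$.
\item[(ii)] For every $\delta>0$,
\[
\#\bigl\{k:\|g(z_k)\|>\delta\|A\|\bigr\}\le N+\frac{\Delta}{\eta(1-\eta)\delta^2}.
\]
\item[(iii)] Almost surely, $(z_k)$ converges to a stationary point of $\cL$.
\item[(iv)] For Lebesgue-almost every $z_0$, the Hessian of $\cL$ at the limit is almost surely positive semidefinite.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\|A\|=1$, so that $\mu=1-\eta$. The loss does not increase because $\zeta=0$ is allowed in \eqref{eq:corr}.

(i) We show that a correction at any point $z$ lowers the loss in expectation by at least
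\[
\kappa=10^{-4}\eta^3=\eta r^2/4 .
\]
Let $p=\|g(z)\|$ and $v=-g(z)/p$. If $(z,v)$ is not tame, the candidates $0$ and $e^{\ii\theta_k}/2$ already give an expected decrease of $G(z,v/2)>10^{-3}$.

Now let $(z,v)$ be tame, and suppose that both $\zeta=r$ and $\zeta=\ii r$ lower the loss by less than $\kappa$. The linear Taylor coefficients of $\cL$ in the directions $v$ and $\ii v$ are $-2p$ and $0$. Denote the quadratic ones by $\lambda$ and $\lambda'$. Corollary~\ref{cor:tame} gives
\[
-\kappa<-2pr+\lambda r^2+12r^3,\qquad-\kappa<\lambda'r^2+12r^3 .
\]
Here $\kappa/r^2+12r=0.49\eta$, and $\lambda+\lambda'\le2$ by \eqref{eq:trace}. The second inequality, followed by the first, yields
\[
\lambda<2+0.49\eta,\qquad p<\frac r2(\lambda+0.49\eta)<\frac{3r}{2}=0.03\eta .
\]
In particular, $\mu p<1/20$ and $\lambda+12\mu p<2+\eta$. Applying Corollary~\ref{cor:tame} at $t=\mu p$, we obtain
\[
\cL(z-\mu g(z))-\cL(z)\le-\mu p^2\bigl(2-\mu(2+\eta)\bigr)\le-\eta\mu p^2 .
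\]
So \eqref{eq:test} holds, although a correction was made at $z$. This contradiction proves the claim.

Whether step $k$ is a correction is determined by $z_k$, which is independent of $\theta_k$. Summing the expected decreases gives $\kappa\,\E N\le\Delta$.

(ii) Every usual step with $\|g(z_k)\|>\delta$ lowers the loss by at least $\eta(1-\eta)\delta^2$.

(iii) By (i), $N<\infty$ almost surely. All iterates lie in the compact set
\[
\{z\in z_0+\operatorname{range}(A^*):\cL(z)\le\cL(z_0)\}\subset\Omega .
\]
Proposition~\ref{prop:loj} applies after the last correction.

(iv) A stationary point whose Hessian has a negative eigenvalue is an unstable fixed point of $T$. Fix the sequence $(\theta_k)$. If $N<\infty$ and the iterates converge to such a point, then some $z_k$ lies in the null set $W$ of Lemma~\ref{lem:unstable}. This $z_k$ is the image of $z_0$ under one of countably many compositions of $T$ and the maps $S_\zeta$ with $\zeta\in\{0,r,\ii r\}\cup\{e^{\ii\theta_j}/2:j\ge0\}$. By Lemma~\ref{lem:null}, the possible $z_0$ form a null set. The iterates are Borel functions of $z_0$ and $(\theta_k)$, so Fubini's theorem finishes the proof.
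\end{proof}

If $\mu$ also satisfies \eqref{eq:old}, the Hessian bound in \cite{DFR} shows that \eqref{eq:test} always holds, and our iterates are exactly those of \eqref{eq:plain}. The new range includes $\mu=(2\|A\|^2)^{-1}$, the step size given in \cite{DFR} for the amplitude loss.

The parameter $\varepsilon$ enters Theorem~\ref{thm:main} only through $\Delta$. A random initialization removes this dependence as well.

\begin{corollary}\label{cor:dose}
Let $z_0=\sqrt{\|y\|_1/n}\,A^\dagger\xi$, where $A^\dagger$ is the pseudoinverse and $\xi\in\C^m$ is a standard complex Gaussian vector independent of $(\theta_k)$. Then $\E\Delta\le\|y\|_1(2+\log n)$. In particular, for $\mu=(2\|A\|^2)^{-1}$ and every $\varepsilon\ge0$,
\[
\E\,\#\bigl\{k:\|g(z_k)\|>\delta\|A\|\bigr\}\le\|y\|_1(2+\log n)\bigl(8\cdot10^4+4\delta^{-2}\bigr).
\]
\end{corollary}

\begin{proof}
Let $\Pi=AA^\dagger$ and let $z_*$ minimize $\cL$. From $z_*^*g(z_*)=0$ we get $\|Az_*\|^2\le\|y\|_1$, and hence $|a_i^*z_*|^2\le\Pi_{ii}\|y\|_1$. Moreover, $\E\|Az_0\|^2\le\|y\|_1$ and $|a_i^*z_0|^2=\Pi_{ii}\|y\|_1E_i/n$, where each $E_i$ is a standard exponential variable. Thus $z_0\in\Omega$ almost surely and
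\[
\Delta\le\|Az_0\|^2+\sum_iy_i\log\max\{1,n/E_i\}.
\]
Each logarithm has expectation at most $\log n+\int_0^1\log(1/s)\,ds=\log n+1$. Now apply Theorem~\ref{thm:main} with $\eta=1/2$.
\end{proof}

\subsection{Poisson flow with momentum}

We next combine Corollary~\ref{cor:tame} with the strategy of Carmon et al.\ \cite{CDHS}. They run Nesterov's method on a proximal problem and turn any failure of convexity into descent, using third-order smoothness. The monotone energy in our proof is taken from Jin, Netrapalli and Jordan \cite{JNJ}. The new ingredient is that one evaluation with random phase on each line replaces all global smoothness assumptions.

Rescale so that $\|A\|=1$. For a target accuracy $\delta\in(0,1]$, put
\[
\rho=\frac{\delta^{1/3}}{200},\qquad\alpha=2\cdot10^4\rho^2=\frac{\delta^{2/3}}2,\qquad
\beta=\sqrt{\frac\alpha{40}},\qquad J=\Bigl\lceil\frac1\beta\log\frac2\delta\Bigr\rceil .
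\]
The method works in rounds. A round with base point $b\in\Omega$, initially $b=z_0$, consists of three steps.

\begin{enumerate}
\item Let $F(z)=\cL(z)+\alpha\|z-b\|^2$ and $p_{-1}=p_0=b$. For $t=0,\dots,J$, compute
\[
x_t=p_t+\omega_t(p_t-p_{t-1}),\qquad p_{t+1}=x_t-\tfrac1{40}\nabla F(x_t),
\]
where $\omega_t=(1-\beta)/(1+\beta)$ for $t<J$ and $\omega_J=0$. Put $w=p_{J+1}$. Break off the recursion if some $x_t\notin\Omega$.
\item If the recursion was completed and $\|g(p_J)\|\le\delta$, return $p_J$ and stop.
\item Draw a new uniform phase $\theta$. \emph{Inspect} all pairs $(p_t,x_t)$, $(x_t,p_{t+1})$ and $(w,x_t)$ that have been formed. To inspect $(x,x')$ means to evaluate $\cL$ at $x$ and $x'$ and, if $x\ne x'$, also at
\[
x\pm4\rho v,\qquad x'\pm4\rho v,\qquad x+\tfrac12e^{\ii\theta}v,\qquad\text{where }v=\frac{x'-x}{\|x'-x\|}.
\]
An evaluated point of least loss is the next base point.
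\end{enumerate}

\begin{theorem}\label{thm:acc}
For all $\varepsilon\ge0$, $z_0\in\Omega$ and $\delta\in(0,1]$, this method almost surely returns a point $z$ with $\|g(z)\|\le\delta\|A\|$. The expected number of evaluations of $\cL$ and $g$ is at most
\[
C\bigl(\delta^{-1/3}+\Delta\,\delta^{-5/3}\bigr)\log(2/\delta),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\kappa=\alpha\rho^2=\delta^{4/3}/80000$. Since $b$ is among the evaluated points, no round increases the loss. Whether a round stops is determined by $b$. We show that a round which does not stop lowers the loss in expectation by at least $\kappa$. The expected number of rounds is then at most $1+\Delta/\kappa$. Each costs $O(J)$ evaluations, which gives the theorem.

Suppose instead that a round does not stop and has expected decrease less than $\kappa$. Subtract a constant so that $\cL(b)=0$. Then every evaluated point that does not depend on $\theta$ has loss greater than $-\kappa$.

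\emph{Step 1: inspected pairs.} Let $(x,x')$ be an inspected pair with $x\ne x'$ and $\cL(x)\le2\kappa$. The expected decrease of the round is at least $G(x,v/2)-2\kappa$. Hence $G(x,v/2)<3\kappa<10^{-3}$, and $(x,v)$ is tame.

Suppose in addition that $\cL(x')\le2\kappa$ and $\ell=\|x'-x\|\le4\rho$. Since $8\rho<1/20$, the function $h(t)=\cL(x+tv)-\cL(x)$ has $|h^{(4)}|\le2000$ on $[-4\rho,\ell+4\rho]$. Central second differences with spacing $4\rho$ give
\[
\min\{h''(0),h''(\ell)\}\ge-\frac{6\kappa}{16\rho^2}-\frac{2000\cdot16\rho^2}{12}.
\]
On $[0,\ell]$, the function $h''$ differs from its linear interpolant by at most $2000\,\ell^2/8\le4000\rho^2$. Therefore $h''\ge-3\alpha/8-\alpha/3\ge-\alpha$ there. It follows that $F$ is $\alpha$-strongly convex on the segment $[x,x']$.

\emph{Step 2: the iterates stay near $b$.} We show by induction that the recursion is not broken off and that
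\[
H_t=F(p_t)+20\|p_t-p_{t-1}\|^2\le0,\qquad0\le t\le J+1 .
\]
Clearly $H_0=0$. Assume the claim up to some $t\le J$. The points $p_t$ and $p_{t-1}$ then have loss in $(-\kappa,0]$ and lie within distance $\rho$ of $b$. Also, $\ell=\|p_t-p_{t-1}\|$ satisfies $20\ell^2\le\kappa$ and $\ell\le2\rho$, so $\|x_t-b\|\le3\rho$.

If $x_t\ne p_t$, Step~1 allows us to apply Corollary~\ref{cor:tame} at $p_t$ in the direction of $x_t-p_t$. It gives $h(\omega_t\ell)+\omega_th(-\ell)\le12\ell^2\le\kappa$. Since $h(-\ell)=\cL(p_{t-1})-\cL(p_t)\ge-\kappa$, we get $\cL(x_t)\le2\kappa$. This bound is trivial if $x_t=p_t$. In both cases $x_t\in\Omega$, and the convexity from Step~1 gives
\begin{equation}\label{eq:cvx1}
F(x_t)\le F(p_t)+\langle u_t,x_t-p_t\rangle,\qquad u_t=\nabla F(x_t).
\end{equation}

If $u_t\ne0$, then $(x_t,-u_t/\|u_t\|)$ is tame by Step~1. Corollary~\ref{cor:tame} yields $\|u_t\|\le3/2+6\alpha\rho\le2$, so $\|p_{t+1}-x_t\|\le1/20$. Its quadratic bound now shows that
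\begin{equation}\label{eq:desc}
F(p_{t+1})\le F(x_t)-\frac{\|u_t\|^2}{40}+(6+\alpha)\frac{\|u_t\|^2}{1600}\le F(x_t)-\frac{\|u_t\|^2}{80}.
\end{equation}
This also holds if $u_t=0$. Adding \eqref{eq:cvx1}, \eqref{eq:desc} and the identity
\[
20\|p_{t+1}-p_t\|^2=20\|x_t-p_t\|^2-\langle u_t,x_t-p_t\rangle+\frac{\|u_t\|^2}{80}
\]
gives $H_{t+1}\le H_t$ and completes the induction.

\emph{Step 3: Nesterov's estimate.} By Step~2, $\cL(w)\le0$ and $\|w-x_t\|\le4\rho$. Step~1, applied to $(w,x_t)$, gives
\begin{equation}\label{eq:cvx2}
F(x_t)\le F(w)+\langle u_t,x_t-w\rangle-\frac\alpha2\|x_t-w\|^2 .
\end{equation}
Define
\[
s_t=p_t+\frac{1-\beta}{\beta}(p_t-p_{t-1}),\qquad V_t=F(p_t)-F(w)+\frac\alpha2\|s_t-w\|^2 .
\]
For $t<J$, the recursion implies $s_t=x_t+(x_t-p_t)/\beta$ and $s_{t+1}=(1-\beta)s_t+\beta x_t-(\beta/\alpha)u_t$. By convexity of the squared norm,
\begin{align*}
\frac\alpha2\|s_{t+1}-w\|^2\le{}&(1-\beta)\frac\alpha2\|s_t-w\|^2+\beta\frac\alpha2\|x_t-w\|^2\\
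&-\bigl\langle u_t,(1-\beta)(x_t-p_t)+\beta(x_t-w)\bigr\rangle+\frac{\|u_t\|^2}{80}.
\end{align*}
Add \eqref{eq:desc}, $1-\beta$ times \eqref{eq:cvx1}, and $\beta$ times \eqref{eq:cvx2}. The result is $V_{t+1}\le(1-\beta)V_t$.

We have $V_0\le-\cL(w)<\kappa$ and $x_J=p_J$. Thus \eqref{eq:desc} with $t=J$ gives
\[
\|\nabla F(p_J)\|^2\le80\bigl(F(p_J)-F(w)\bigr)\le80\kappa e^{-\beta J}\le\delta^2 .
\]
Hence $2\|g(p_J)\|\le\delta+2\alpha\rho\le2\delta$. The round would have stopped, a contradiction.
\end{proof}

For deterministic first-order methods on general smooth functions, the exponent $5/3$ cannot be improved \cite{Zhou}. We do not claim such a lower bound for the Poisson loss.

\subsection{Losses from variance stabilization}

The second class of losses in \cite{DFR} is
\[
\cL_{\rm avg}(z)=\frac12\sum_{i=1}^m\Bigl(\sqrt{|a_i^*z|^2+c_1}+\sqrt{|a_i^*z|^2+c_2}-C_i\Bigr)^2,\qquad0<c_1\le c_2 .
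\]
Their Theorem~6 requires $\mu\|A\|^2\le2/(3+\sqrt{c_2/c_1})$. For the Tukey--Freeman transform, where $c_1=\varepsilon$ and $c_2=1$, this bound is of order $\sqrt\varepsilon$. That transform has $C_i=\sqrt{y_i}+\sqrt{y_i+1}$, and the other averaging transforms have $C_i=\sqrt{y_i+c_1}+\sqrt{y_i+c_2}$. In both cases $C_i\ge\sqrt{c_2}$. This gives the range of Theorem~\ref{thm:main} without any corrections.

\begin{proposition}\label{prop:avg}
If $C_i\ge\sqrt{c_2}$ for all $i$ and $0<\mu<\|A\|^{-2}$, then the iteration $z_{k+1}=z_k-\mu\nabla_z\cL_{\rm avg}(z_k)$ converges to a stationary point for every $z_0$.
\end{proposition}

\begin{proof}
For $u\in\C$, let $p=\sqrt{|u|^2+c_1}$ and $q=\sqrt{|u|^2+c_2}$. Primes denote derivatives along a unit direction in $\C$. Then $p''=(1-p'^2)/p\ge0$, and likewise for $q$. Since $p+q-C_i\le p+|u|\le2p\le2q$, the second derivative of $\frac12(p+q-C_i)^2$ is
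\[
(p'+q')^2+(p+q-C_i)(p''+q'')\le(p'+q')^2+2(1-p'^2)+2(1-q'^2)\le4 .
\]
A gradient step therefore lowers the loss by at least $2\mu(1-\mu\|A\|^2)\|\nabla_z\cL_{\rm avg}\|^2$. The sublevel sets in $z_0+\operatorname{range}(A^*)$ are compact, so Proposition~\ref{prop:loj} applies.
\end{proof}

\section{Sharpness of the step size conditions}\label{sec:step}

\subsection{The threshold $\|A\|^{-2}$}

No larger step size bound can hold uniformly in $\varepsilon$. For the exact likelihood, the obstruction occurs for every tight frame and all nonzero data.

\begin{proposition}\label{prop:sharp}
Let $A^*A=I$ and $\mu>1$. Assume either that $\varepsilon=0$ and $y\ne0$, or that $m=n=y_1=1$ and $0<\varepsilon<1-1/\mu$. Then \eqref{eq:plain} converges to a stationary point only for a null set of initial points. This remains true if finitely many steps are replaced by maps $S_\zeta$ with $\zeta$ in a fixed countable set.
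\end{proposition}

\begin{proof}
In the first case, $g(z)-z$ is homogeneous of degree $-1$. Hence $Dg(z)z=2z$ at every stationary point, and $z\ne0$ there. So $DT(z)$ has the eigenvalue $1-2\mu<-1$.

In the second case, the stationary points are the origin and the circle $|z|^2=1-\varepsilon$. There $DT$ has the eigenvalues $1+\mu(1/\varepsilon-1)>1$ and $1-2\mu(1-\varepsilon)<-1$, respectively.

In both cases every stationary point is unstable. The claim follows from Lemmas~\ref{lem:unstable} and~\ref{lem:null}, as in Theorem~\ref{thm:main}(iv).
\end{proof}

\subsection{Poisson flow without corrections}

For $A^*A=I$ and counts in $\{0,1\}$, condition \eqref{eq:old} admits every $\mu\le8\varepsilon/(1+8\varepsilon)$. We show that this order cannot be improved for \eqref{eq:plain} itself, even if a null set of initial points is discarded.

\begin{theorem}\label{thm:cycle}
There are absolute constants $\mu_0,c>0$ with the following property. Let $0<\mu\le\mu_0$, $0\le\varepsilon\le c\mu$ and $y=(1,1,1,1,0,0)$. Then there are a matrix $A\in\C^{6\times2}$ with $A^*A=I$ and a nonempty open set of initial points for which the iteration \eqref{eq:plain} satisfies
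\[
\liminf_{k\to\infty}\|g(z_k)\|\ge\frac1{2\sqrt\mu}.
\]
\end{theorem}

\begin{proof}
We construct an orbit of period two that is attracting up to a global phase. Let $w_1,\dots,w_4$ be the roots of
\[
P(w)=10+10w-25w^3+14w^4 .
\]
The values of $(P,P',P'')$ are $(10,10,0)$ at $0$ and $(9,-9,18)$ at $1$. The function
$R(s,w)=\sum_j(w-w_js)^{-1}=s^{-1}(P'/P)(w/s)$
therefore satisfies
\begin{equation}\label{eq:R}
(R,R_s,R_w)=(1,-1,-1)\ \text{at }(1,0),\qquad(R,R_s,R_w)=(-1,0,1)\ \text{at }(1,1).
\end{equation}

Use the coordinates $z=(3s/\sqrt2,\sqrt\mu\,w)$ and define four rows of $A$ by
\[
a_j^*z=\tfrac13\sqrt\mu\,(w-w_js),\qquad j=1,\dots,4 .
\]
As $\mu\to0$, we have $\sum_{j\le4}a_ja_j^*\to\operatorname{diag}(0,4/9)$. For small $\mu$ we can thus add two rows so that $A^*A=I$. Put $\nu=9\varepsilon/\mu$. Up to a constant,
\[
\cL=\tfrac92|s|^2+\mu|w|^2-\Psi,\qquad\Psi=\sum_{j=1}^4\log\bigl(|w-w_js|^2+\nu\bigr).
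\]
In these coordinates the iteration is
\[
T(s,w)=\bigl(s-\mu(s-\tfrac29\partial_{\bar s}\Psi),\ (1-\mu)w+\partial_{\bar w}\Psi\bigr).
\]
Near $(1,0)$ and $(1,1)$, this map is jointly smooth in $(s,w)$ and in $(\mu,\nu)$ near $(0,0)$. It commutes with global phase rotations. Since $P$ is real, it also commutes with complex conjugation. Write
\[
T^2(s,w)=\bigl(s-\mu U(s,w),\,V(s,w)\bigr),
\]
where $U$ and $V$ depend smoothly on the parameters as well.

First take $\mu=\nu=0$. Then $\partial_{\bar w}\Psi=\overline R$ and $\partial_{\bar s}\Psi=\overline{(4-wR)/s}$. By \eqref{eq:R}, $T$ interchanges $(1,0)$ and $(1,1)$, and
\begin{equation}\label{eq:DT2}
DT^2(1,0)(\dot s,\dot w)=(\dot s,-2\re\dot s).
\end{equation}
For real $(s,w)$, with $w'=w+R(s,w)$, we have
\[
U(s,w)=2s-\frac{2}{9s}\bigl(8-wR(s,w)-w'R(s,w')\bigr).
\]
Using \eqref{eq:R} again, we find on the real plane at $(1,0)$ that
\[
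U=V=0,\qquad U_s=4,\quad U_w=\tfrac29,\qquad V_s=-2,\quad V_w=0 .
\]
The real system $U=0$, $w-V=0$ has Jacobian determinant $32/9$ there. By the implicit function theorem, $T^2$ has a real fixed point $\hat z$ near $(1,0)$ for all small $(\mu,\nu)$.

By the conjugation symmetry, $DT^2(\hat z)$ splits into two $2\times2$ blocks $B_{\rm re}$ and $B_{\rm im}$, acting on real and on imaginary perturbations. By \eqref{eq:DT2}, each block has one real eigenvalue near $0$ and one near $1$. For $B_{\rm im}$, the latter equals $1$ and belongs to the phase direction $\ii\hat z$. For $B_{\rm re}$,
\[
\det(I-B_{\rm re})=\mu\bigl(U_s(1-V_w)+U_wV_s\bigr)=\mu\bigl(\tfrac{32}9+o(1)\bigr)
\]
as $(\mu,\nu)\to0$. This is positive for small $\mu>0$ and small $\nu$, so the eigenvalue of $B_{\rm re}$ near $1$ is less than $1$.

Remove the global phase by passing to the coordinates $(|s|,w\bar s/|s|)\in\R\times\C$. The map induced by $T^2$ has a fixed point with all three eigenvalues in the open unit disc, so this point attracts a neighbourhood. Along the corresponding orbits of $T$, the modulus $|w|$ eventually alternates between values below $1/4$ and above $3/4$, provided $\mu_0$ and $c$ are small enough. Hence $\mu\|g(z_k)\|=\|z_{k+1}-z_k\|\ge\sqrt\mu/2$ for all large $k$.
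\end{proof}

\section{Conclusion}\label{sec:concl}

For arbitrary measurements, the uncorrected Poisson flow needs a step size of the order of the regularization parameter. Finitely many complex corrections extend the admissible range to the sharp threshold $\|A\|^{-2}$ and make regularization unnecessary. With or without momentum, the resulting complexity bounds depend on the problem only through the initial loss gap.

These guarantees concern stationary points and do not assert recovery of the object. We have not optimized the absolute constants or tested the methods numerically. It would be useful to know whether Lemma~\ref{lem:circle} extends to losses with image priors, and to blind ptychography, where $A$ is also unknown.

\end{document}
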